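\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence of SMOTE-Generated Samples by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE enlarges a rare class by interpolating between an observation and one of its near neighbors. Kamalov, Sulieman and Pedrycz proved that the synthetic point $Z$ converges in probability to the original variable $X$, and in mean if the support is compact. We derive the first result from the pigeonhole principle in one paragraph, and the second from the first in one line. The proof treats all neighbor ranks $k$ at once and uses neither a density nor independence of the observations. A second count shows that, for a sample of size $n$, the distribution functions of $Z$ and $X$ differ by at most $k/n$, and that a finite mean can replace compact support.
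\end{abstract}

\section{Introduction}

A classifier trained on data with a rare class tends to neglect that class. A standard remedy is the Synthetic Minority Over-sampling Technique (SMOTE) of Chawla et al.~\cite{Chawla}. It draws one minority observation, which we call the \emph{seed}, and moves it a random part of the way toward a near neighbor.

The method is meant to produce points that resemble real ones. Kamalov, Sulieman and Pedrycz~\cite{KSP} made this precise for an i.i.d.\ sample of a continuous real random variable $X$. Their main theorem says that the synthetic point $Z$ converges to $X$ in probability as the sample size $n$ grows, whether or not $X$ is bounded.

Their proof fixes the seed and estimates the chance that enough random observations land near it. We fix the sample instead, and count the bad seeds. An interval of length $\varepsilon$ cannot hold more than $k$ observations whose $k$-th neighbor is farther away than $\varepsilon$. Because SMOTE draws its seed uniformly, this count is already a bound on a probability.

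This paper contains three results.

\begin{enumerate}
\item \textbf{Convergence in Probability:} We prove the main theorem \cite[Theorem~3.1]{KSP} by the count above (Theorem~\ref{thm:prob}). The observations need only share a distribution, and the rank may grow with $n$ as long as $k/n\to0$.

\item \textbf{Convergence in Mean:} We obtain \cite[Theorem~3.3]{KSP} as an immediate consequence, with no analysis of order statistics (Theorem~\ref{thm:mean}).

\item \textbf{Dependence on the Rank:} We bound the Kolmogorov--Smirnov distance and the mean error explicitly in terms of $k/n$ (Theorem~\ref{thm:rate}). The first two proofs do not use this supplement.
\end{enumerate}

Section~\ref{sec:background} describes the earlier proofs and the origin of our tools. Section~\ref{sec:main} proves the two convergence theorems, Section~\ref{sec:rank} gives the rates, and Section~\ref{sec:conclusion} concludes.

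\section{Background}
\label{sec:background}

Elreedy et al.~\cite{Elreedy} computed the density of a SMOTE point. Sakho et al.~\cite{Sakho} proved convergence in distribution when $k/n\to0$ and, for bounded support, convergence in probability given the seed. Kamalov~\cite{Kamalov} studied conditional convergence in mean for variables bounded on the left. Risk bounds for classifiers trained with SMOTE are due to Ahmad et al.~\cite{Ahmad} and to Xia and Klusowski~\cite{Xia}.

The main theorem of \cite{KSP} amounts to the statement that the distance from an observation to its $k$-th neighbor tends to zero. This fact goes back to Cover and Hart~\cite{Cover}, and its usual proof has three steps. First, the neighborhoods of almost every seed have positive mass. Second, given the seed, the number of other observations in a neighborhood is binomial, so a tail estimate or the law of large numbers shows that it is unlikely to be less than $k$. Third, the conditioning is removed, by dominated convergence or, as in \cite{KSP}, by a uniform bound on a compact set. The shortest version we know is that of H\"ormann and Strenger~\cite[Lemma~1]{Hormann}. It takes only a few lines, treats $k=1$, and leaves the third step implicit. A textbook variant \cite[Chapter~19]{Shalev} sums over the cells of a grid. It still needs independence, together with the maximum of $pe^{-np}$ for $k=1$ and a Chernoff bound for larger $k$. Our proof has none of the three steps and no estimate of a binomial probability.

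Deterministic bounds on neighbor distances are also well established, and we claim no credit for the idea of counting points in the cells of a cover. The closest work in method is that of Kulkarni and Posner~\cite{Kulkarni}, who use covering numbers to control neighbor distances along arbitrary sequences. Liiti\"ainen et al.~\cite{Liitiainen} bound averages of such distances for every sample size, and Biau and Devroye~\cite[Chapter~2]{Biau} pass from a deterministic bound to an expectation by symmetry. Our contribution is to observe that the simplest count of this kind, combined with the uniform choice of seed, proves the SMOTE theorems in full. No result cited in this section is used below.

\section{Main Results}
\label{sec:main}

Let $X_1,\dots,X_n$ be real random variables with a common distribution that does not depend on $n$. An i.i.d.\ sample with a density, the setting of \cite{KSP}, is a special case. Observations are counted by index, so repeated values count separately. Algorithm~\ref{alg:smote} describes how $Z$ is generated.

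\begin{algorithm}
\caption{SMOTE-$k$}
\label{alg:smote}
\begin{algorithmic}[1]
\State \textbf{Input:} observations $X_1,\dots,X_n$ and a rank $k\in\{1,\dots,n-1\}$
\State For each $i$, order the other observations by distance from $X_i$, breaking ties by any rule, and let $W_i$ be the $k$-th
\State Draw $I$ uniformly from $\{1,\dots,n\}$ and $\lambda$ uniformly from $(0,1)$, independently of each other and of everything above
\State \textbf{Return} $Z=X_I+\lambda(W_I-X_I)$
\end{algorithmic}
\end{algorithm}

The seed $X_I$ has the common distribution of the observations. As in \cite{KSP}, convergence of $Z$ to $X$ refers to the distance between $Z$ and its seed, so we write $X=X_I$. With $D_i=|W_i-X_i|$, we have
\begin{equation}
\label{eq:move}
|Z-X|=\lambda D_I\le D_I .
\end{equation}
The proofs in \cite{KSP} take the seed to be $X_1$. For an i.i.d.\ sample all the $D_i$ have the same law, so $\lambda D_1$ and $\lambda D_I$ have the same law, and the two conventions give equivalent statements.

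\begin{theorem}
\label{thm:prob}
Let $Z$ be the output of SMOTE-$k$. For every $\varepsilon>0$ and every positive integer $m$,
\begin{equation}
\label{eq:main}
P(|Z-X|>\varepsilon)\le \frac{2mk}{n}+P(|X|>m\varepsilon).
\end{equation}
Hence $Z$ converges to $X$ in probability as $n\to\infty$ if $k$ is fixed, and more generally if $k/n\to0$.
\end{theorem}

\begin{proof}
Call $X_i$ \emph{isolated} if $D_i>\varepsilon$. An interval of length $\varepsilon$ holds at most $k$ isolated observations: if it holds more than $k$ observations, each of them has $k$ others within distance $\varepsilon$. So, whatever the sample, $[-m\varepsilon,m\varepsilon]$ holds at most $2mk$ isolated observations, and the uniformly drawn seed is one of them with probability at most $2mk/n$. If $|Z-X|>\varepsilon$, then by \eqref{eq:move} the seed is isolated, so either it is one of these or $|X|>m\varepsilon$. This proves \eqref{eq:main}. Now let $n\to\infty$, and then $m\to\infty$.
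\end{proof}

For compact support, \cite{KSP} proves convergence in mean by a separate study of the spacings of the sample. That study can be omitted, because the error is bounded.

\begin{theorem}
\label{thm:mean}
Let $Z$ be the output of SMOTE-$k$. If $X$ has compact support and $k/n\to0$, then $E|Z-X|\to0$.
\end{theorem}

\begin{proof}
If the support lies in $[a,b]$, then $|Z-X|\le b-a$ almost surely, so for every $\varepsilon>0$,
\[
E|Z-X|\le\varepsilon+(b-a)\,P(|Z-X|>\varepsilon).
\]
The last term tends to zero by Theorem~\ref{thm:prob}, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{General SMOTE}

The version used in practice, SMOTE-$K$, draws the rank uniformly from $\{1,\dots,K\}$ and then runs Algorithm~\ref{alg:smote}. The same count covers it in any dimension $d$, with neighbors ordered by the Euclidean norm. The case $d=1$ gives Corollaries~2 and~3 of \cite{KSP}.

\begin{corollary}
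\label{cor:general}
Let $X_1,\dots,X_n$ have a fixed common distribution on $\mathbb{R}^d$, and let $Z$ be the output of SMOTE-$K$, where $K/n\to0$. Then $Z$ converges to $X$ in probability, and also in mean if $X$ has compact support.
\end{corollary}

\begin{proof}
Let $D_i$ be the distance from $X_i$ to its $K$-th neighbor. Whichever rank is drawn, $\|Z-X\|\le D_I$. The cube $[-m\varepsilon,m\varepsilon]^d$ is a union of $(2m)^d$ cubes of diameter $\varepsilon\sqrt d$, and each of them holds at most $K$ observations with $D_i>\varepsilon\sqrt d$. As before,
\[
P\bigl(\|Z-X\|>\varepsilon\sqrt d\,\bigr)\le\frac{(2m)^dK}{n}+P(\|X\|>m\varepsilon).
\]
Let $n\to\infty$, and then $m\to\infty$. Convergence in mean follows as in Theorem~\ref{thm:mean}, with the diameter of the support in place of $b-a$.
\end{proof}

\section{Effect of the rank $k$}
\label{sec:rank}

Kamalov et al.\ note that neighbor distances increase with $k$, and they measure the Kolmogorov--Smirnov and Wasserstein errors numerically. On the real line both errors can be bounded by a second count, this time of the segments that cross a given point. Let $R=\max_iX_i-\min_iX_i$ be the range of the sample.

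\begin{theorem}
\label{thm:rate}
Let $X_1,\dots,X_n$ be real with a common distribution, and let $Z$ be the output of SMOTE-$k$. Then
\[
\sup_{t\in\mathbb{R}}\bigl|P(Z\le t)-P(X\le t)\bigr|\le\frac kn
\qquad\text{and}\qquad
E|Z-X|\le\frac kn\,E[R].
\]
\end{theorem}

\begin{proof}
Fix the sample and a number $t$. We claim that each of the sets
\[
A_t=\{i: X_i\le t<W_i\},\qquad B_t=\{i: W_i\le t<X_i\}
\]
has at most $k$ elements. If $A_t$ is nonempty, choose $i\in A_t$ with $X_i$ smallest. Every other $j\in A_t$ has $X_j\in[X_i,t]$, so $X_j$ is strictly closer to $X_i$ than $W_i$ is. There are at most $k-1$ such $j$. For $B_t$, choose $X_i$ largest and use the interval $(t,X_i]$.

Since $Z$ lies between $X_I$ and $W_I$,
\begin{align*}
P(X\le t)-P(Z\le t)&\le P(X\le t<Z)\le P(I\in A_t)\le k/n,\\
P(Z\le t)-P(X\le t)&\le P(Z\le t<X)\le P(I\in B_t)\le k/n.
\end{align*}
This is the first bound. Both sets are empty unless $\min_iX_i\le t<\max_iX_i$, so
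\[
\sum_{i=1}^nD_i=\int_{\mathbb{R}}\bigl(|A_t|+|B_t|\bigr)\,dt\le2kR .
\]
By \eqref{eq:move}, $E|Z-X|=\frac1{2n}E\sum_iD_i$, which gives the second bound.
\end{proof}

In particular, the error in Theorem~\ref{thm:mean} is at most $k(b-a)/n$. For fixed $k$, compactness is not needed.

\begin{corollary}
If $X$ is real, $E|X|<\infty$ and $k$ is fixed, then $E|Z-X|\to0$.
\end{corollary}

\begin{proof}
For $c>0$ we have $R\le2c+2\sum_i|X_i|\mathbf 1_{\{|X_i|>c\}}$. Theorem~\ref{thm:rate} gives
\[
E|Z-X|\le\frac{2kc}{n}+2k\,E\bigl[|X|\mathbf 1_{\{|X|>c\}}\bigr].
\]
Let $n\to\infty$, and then $c\to\infty$.
\end{proof}

The order $k/n$ of the mean error cannot be improved. Take an i.i.d.\ sample from $U(0,1)$ and put $r=k/(4n)$. The expected number of other observations within distance $r$ of the seed is at most $2rn=k/2$, so Markov's inequality gives $P(D_I\le r)\le1/2$. Hence $E|Z-X|=E[D_I]/2\ge r/4$, and
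\[
\frac{k}{16n}\le E|Z-X|\le\frac kn\qquad(1\le k\le n-1).
\]
Since $|Z-X|\le1$ here, this example also shows that the condition $k/n\to0$ in Theorems~\ref{thm:prob} and~\ref{thm:mean} cannot be weakened.

\section{Conclusion}
\label{sec:conclusion}

SMOTE converges because a bounded region has room for only a bounded number of isolated observations, and a uniformly drawn seed rarely hits one. This gives the convergence theorems of \cite{KSP}, and it applies equally to dependent, discrete and multivariate data. On the line, the errors are controlled by $k/n$, which quantifies the preference for small ranks expressed in \cite{KSP}. These results concern a single synthetic point. They do not determine which rank gives the best classifier, since a point very close to its seed adds little diversity \cite{Sakho}.

\end{document}
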